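\documentclass[twocolumn,amsmath,amssymb]{revtex4}

\usepackage{bm}

\newcommand{\M}{\mathbf{M}}
\newcommand{\ez}{\mathbf{e}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rm}{\mathsf{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\xeq}{x_{\rm eq}}

\begin{document}

\title{Minimum Energy Pulses for Bloch Equations\\ with an Arbitrary Number of Transverse Relaxation Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We solve the minimum energy problem for any finite number of uncoupled spin species with distinct transverse relaxation rates $R_j$, driven from equilibrium by the same resonant field. Duration and amplitude are free, and longitudinal relaxation is neglected. A Pick matrix gives the reachable states and the infimum of the energy in closed form. The optimal pulses, which are infinitely long, are found explicitly for a dense set of reachable targets. The known single-species energies of $\pi/2$ and $\pi$ pulses extend to a mixture, with the rate replaced by $\sum_jR_j$. For an interval of rates we determine, up to a bounded additive error, the energy needed to approach a common target inside the Bloch ball as the tolerance tends to zero. For a common longitudinal rate smaller than all $R_j$ we prove a lower bound, which becomes exact for reachable targets as this rate tends to zero.
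\end{abstract}

\maketitle

The energy needed to rotate a spin in spite of relaxation is a basic question of optimal control in Nuclear Magnetic Resonance (NMR). For one species with transverse relaxation rate $R$ and negligible longitudinal relaxation, Stefanatos \cite{Stefanatos09} used the Maximum Principle to find the $\pi/2$ and $\pi$ pulses of least energy that retain a fraction $r$ of the magnetization. Their energies are $R/(1-r^2)$ and $R(1+r)/(1-r)$. Later work on one species added an amplitude bound \cite{StefanatosLi}, or longitudinal relaxation and a fixed duration \cite{Bonnard10,Weiss}. Several species driven by one field appear in the contrast problem of imaging, which has been studied, with species-dependent longitudinal rates, by geometric and numerical methods \cite{Lapert,Bonnard12,Bonnard15}. The closest analytical work is that of Rourke and Bush \cite{Rourke}, who treated $R$ as the spectral parameter of a scattering problem and constructed soliton pulses that null selected species. Inverse scattering also gives minimum energy frequency-selective pulses in the absence of relaxation \cite{Epstein}.

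Here we solve the problem of Ref.~\cite{Stefanatos09} for $n$ species, each with its own arbitrary target, and prove global optimality among all amplitude and phase modulated pulses (Theorem 1). To our knowledge, neither the full reachable set nor the energy of a general target was known for $n\geq2$. We then pass to a continuum of rates (Theorem 2) and bound the effect of longitudinal relaxation (Theorem 3). Each theorem is stated at the end of its derivation.

Write the normalized magnetization of a species as $\M=(m,z)$, with transverse part $m\in\mathbb{R}^2$, and collect the transverse field components in $u=(-\omega_y,\omega_x)$. On resonance and without longitudinal relaxation, species $j$ obeys
\begin{equation}
\label{bloch}
\dot m_j=-R_jm_j+z_ju,\qquad \dot z_j=-u\cdot m_j .
\end{equation}
All species start from $\ez=(0,0,1)$. Species with equal rates therefore move together, so we take $R_1,\dots,R_n$ positive and distinct. For a given $u$ the flow of (\ref{bloch}) is linear and invertible, and it does not increase lengths. The state is $x=(\M_1,\dots,\M_n)\in\mathbb{R}^{3n}$, with norm $\|x\|=\max_j|\M_j|$, and $\xeq=(\ez,\dots,\ez)$. Let $X$ be the $n\times2$ matrix with rows $m_j^T$, let $\z=(z_1,\dots,z_n)^T$, $\one=(1,\dots,1)^T$ and $\Rm=\mathrm{diag}(R_j)$. Then (\ref{bloch}) reads
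\begin{equation}
\label{matrixbloch}
\dot X=-\Rm X+\z u^T,\qquad \dot\z=-Xu .
\end{equation}

A \emph{pulse} is a function $u\in L^2([0,T];\mathbb{R}^2)$, where $T$ is finite but free. Its energy is $E=\frac12\int_0^T|u|^2dt$. We ask for the two quantities
\begin{eqnarray}
\En(x) & = & \inf\{E:\ x(T)=x\},\nonumber\\
\bar\En(x) & = & \lim_{\delta\rightarrow0^+}\inf\{E:\ \|x(T)-x\|\leq\delta\},\nonumber
\end{eqnarray}
where $\inf\emptyset=\infty$. The second is the largest lower semicontinuous function not exceeding the first. It covers targets, such as the saturation $\M_j=0$, that can be approached but not reached in finite time.

We begin with a lower bound. To each state associate the matrix $P$ and the vector $v$ with entries
\begin{equation}
\label{pick}
P_{ij}=\frac{1-\M_i\cdot\M_j}{R_i+R_j},\qquad v_j=1-z_j,
\end{equation}
and the number
\begin{equation}
\label{V}
V(x)=\sup_{c\in\mathbb{R}^n}\left(c^Tv-\tfrac12c^TPc\right).
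\end{equation}
Thus $V$ is finite exactly when $P$ is positive semidefinite ($P\succeq0$) and $v$ lies in its range. On the open set $\Omega$ where $P$ is positive definite ($P\succ0$), $V=\frac12v^TP^{-1}v$. The matrix $P$ is the Pick matrix of interpolation theory, and $v$ is the column that a boundary interpolation condition at infinity adds to it \cite{Pick,Sarason}. We will not need any interpolation theorem. The expression
\[
c^TPc=\int_0^\infty\Big[\Big(\sum_jc_je^{-R_j\tau}\Big)^2-\Big|\sum_jc_je^{-R_j\tau}\M_j\Big|^2\Big]d\tau
\]
is concave in $x$. Hence $V$ is a supremum of continuous convex functions, so it is convex and lower semicontinuous.

The field rotates all species alike, so it drops out of their scalar products: $\frac{d}{dt}\M_i\cdot\M_j=-(R_i+R_j)\,m_i\cdot m_j$. Therefore
\begin{equation}
\label{gram}
\dot P=XX^T,\qquad \dot v=Xu .
\end{equation}
Since $P$ and $v$ vanish at $\xeq$, $P(T)$ is the Gram matrix of the functions $m_j(t)$. (Time-integrated matrices of this kind were used for other dissipative systems in Ref.~\cite{StefanatosKhaneja}.) For any constant $c$, completing the square in (\ref{gram}) gives
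\begin{equation}
\label{square}
E=\left(c^Tv-\tfrac12c^TPc\right)_{t=T}+\frac12\int_0^T|u-X^Tc|^2dt .
\end{equation}
Thus $E\geq V(x(T))$, and by lower semicontinuity
\begin{equation}
\label{lower}
\En\geq\bar\En\geq V .
\end{equation}

A nonzero pulse cannot have the form $u=X^Tc$ with constant $c$. Indeed, this would give $\dot X=(\z c^T-\Rm)X$ with $X(0)=0$, hence $X\equiv0$ and $u=0$. We use this to show that every nonzero pulse ends in $\Omega$. Let $c\in\ker P(T)$. By (\ref{gram}), $X^Tc\equiv0$ and $c^T\z\equiv c^T\one$. Differentiating the first relation gives $(c^T\one)u=X^T\Rm c$ almost everywhere. It follows that $c^T\one=0$, and then that $\Rm c\in\ker P(T)$. By iteration, $\sum_jc_jR_j^l=0$ for all $l\geq0$, so $c=0$ because the rates are distinct. Taking $c=P^{-1}v$ at the final state in (\ref{square}), we also obtain $E>V(x(T))$ for every nonzero pulse.

We now show that (\ref{lower}) is sharp. Fix a target $x\in\Omega$, and use its $P$, $v$ and $X$ to define the constants
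\begin{equation}
\label{data}
k=P^{-1}v,\quad A=\one k^T-\Rm,\quad Y_0=P^{-1}X .
\end{equation}
Equation (\ref{square}) points to the linear feedback law
\begin{equation}
\label{feedback}
u(t)=X(t)^Tk=\sum_jk_jm_j(t),
\end{equation}
which we integrate in closed form. Definition (\ref{pick}) of $P$ is equivalent to
\[
\Rm P+P\Rm=\one\one^T-\z\z^T-XX^T .
\]
Whenever $\z=\one-Pk$, this is the same as
\begin{equation}
\label{lyapP}
AP+PA^T=Pkk^TP+XX^T,
\end{equation}
or, in terms of $Q=P^{-1}$ and $Y=QX$,
\begin{equation}
\label{lyapQ}
QA+A^TQ=kk^T+YY^T .
\end{equation}
Let $Ay=\mu y$ with $0\neq y\in\mathbb{C}^n$. At the target, (\ref{lyapQ}) gives
\[
2\,\mathrm{Re}\,\mu\;y^*Qy=|k^Ty|^2+|Y_0^Ty|^2\geq0 .
\]
If $k^Ty=0$, then $-\Rm y=\mu y$ and $\mu<0$, a contradiction. So $k^Ty\neq0$ for every eigenvector, and every eigenvalue of $A$ has positive real part. In particular, all eigenspaces of $A$ are one-dimensional.

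Keep $k$ and $A$ fixed, and let $Y$ be any real $n\times2$ matrix. The unique solution of (\ref{lyapQ}) is
\begin{equation}
\label{Q}
Q[Y]=\int_0^\infty e^{-A^T\tau}(kk^T+YY^T)e^{-A\tau}d\tau .
\end{equation}
The kernel of $Q[0]$ is invariant under $A$ and annihilated by $k^T$. It contains no eigenvector, even after complexification, so $Q[Y]\succeq Q[0]\succ0$. Define a state $x[Y]$ by
\[
X=Q[Y]^{-1}Y,\qquad \z=\one-Q[Y]^{-1}k .
\]
Reading the above equivalences backwards, we see that the Pick matrix of $x[Y]$ is $Q[Y]^{-1}$. Hence $x[Y]$ lies in $\Omega$ and has the same vector $k$. It depends continuously on $Y$, and $x[Y_0]=x$.

Next let $Y(t)=e^{-A^Tt}Y$ and $Q(t)=Q[Y(t)]$. We claim that $x[Y(t)]$ solves (\ref{matrixbloch}) for all real $t$ under the field (\ref{feedback}), that is,
\begin{equation}
\label{pulse}
u(t)=Y(t)^TQ(t)^{-1}k .
\end{equation}
From (\ref{Q}), $Q(t)=Q[0]+\int_t^\infty Y(\tau)Y(\tau)^Td\tau$. Thus, with all quantities evaluated at time $t$, $\dot Q=-YY^T$ and $\dot P=XX^T$. This gives $\dot\z=-XX^Tk=-Xu$. Using $X=PY$ and (\ref{lyapP}), we also get
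\begin{eqnarray}
\dot X & = & (XX^T-PA^T)Y=(AP-Pkk^TP)Y\nonumber\\
& = & (A-Pkk^T)X=-\Rm X+\z u^T,\nonumber
\end{eqnarray}
which proves the claim. Matrix formulas of the type (\ref{pulse}) are familiar in soliton theory \cite{GKS}.

It remains to see where this trajectory comes from. Call $Y$ \emph{regular} if $Y^Ty\neq0$ for every eigenvector $y$ of $A$. By $v=Pk$ and (\ref{lyapP}), the trajectory tends to $\xeq$ as $t\rightarrow-\infty$ exactly when $P(t)\rightarrow0$. Write
\[
Q(t)=Q[0]+e^{-A^Tt}Ge^{-At},\qquad G=Q[Y]-Q[0].
\]
If $Y$ is regular, the argument used for $Q[0]$ gives $G\succ0$. Then $P(t)\preceq e^{At}G^{-1}e^{A^Tt}$, which tends to zero exponentially as $t\rightarrow-\infty$. If instead $Y^Ty=0$ for some eigenvector, then $y^*Q(t)y$ is constant and $P(t)$ does not tend to zero. So the trajectory issues from equilibrium if and only if $Y$ is regular.

By a \emph{half-line pulse} we mean a field $u\in L^2((-\infty,0];\mathbb{R}^2)$, together with a solution of (\ref{bloch}) that tends to $\xeq$ at $-\infty$. Identity (\ref{square}) holds for such pulses too. A half-line pulse ending at $x$ therefore has energy at least $V(x)$, with equality exactly when (\ref{feedback}) holds. In that case its trajectory is $x[e^{-A^Tt}Y_0]$, by uniqueness for the closed-loop differential equation. Hence a half-line pulse of energy $V(x)$ exists if and only if $Y_0$ is regular, and it is then unique. If we apply only its part on $[-T,0]$, starting from $\xeq$, we spend at most $V(x)$. Since the flow does not increase lengths, we miss $x$ by at most $\|x[e^{A^TT}Y_0]-\xeq\|$, which is exponentially small in $T$. So $\bar\En(x)\leq V(x)$ when $Y_0$ is regular.

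The other targets are limits of these. Add $\epsilon k$ to the first column of $Y_0$ and call the result $Y_\epsilon$. Each of the finitely many eigenlines of $A$ violates the regularity of $Y_\epsilon$ for at most one $\epsilon$. Since $x[Y_\epsilon]\rightarrow x$ as $\epsilon\rightarrow0$, the targets with regular $Y_0$ are dense in $\Omega$. The function $V$ is continuous on $\Omega$ and $\bar\En$ is lower semicontinuous, so $\bar\En\leq V$ on $\Omega$. Finally, let $x$ be any state with $P\succeq0$, and let $C$ be the positive definite matrix $C_{ij}=1/(R_i+R_j)$. For $0\leq\theta<1$,
\begin{equation}
\label{scale}
P(\theta x)=\theta^2P(x)+(1-\theta^2)C\succ0 .
\end{equation}
If $V(x)<\infty$, convexity gives $\bar\En(\theta x)\leq\theta V(x)+(1-\theta)V(0)$, and we let $\theta\rightarrow1$. Together with (\ref{lower}), this proves $\bar\En=V$ everywhere.

To hit a target exactly in finite time, we use Krener's theorem \cite{Krener} in the following form. Suppose that the Lie algebra generated by a family of smooth vector fields spans every tangent space of an $N$-dimensional manifold. Then for every point $x$ there are fields $f_1,\dots,f_N$ in the family, and arbitrarily small positive times $\tau_1,\dots,\tau_N$, at which the map $\tau\mapsto e^{\tau_Nf_N}\circ\cdots\circ e^{\tau_1f_1}(x)$ has rank $N$.

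We check the hypothesis on the set where no $\M_j$ vanishes. The control matrices of (\ref{bloch}) generate $I\otimes\mathfrak{so}(3)$, and the drift is $-\Rm\otimes\mathrm{diag}(1,1,0)$. The space $\mathfrak p$ of traceless symmetric $3\times3$ matrices is irreducible under $\mathfrak{so}(3)$, so brackets with the drift produce all of $\Rm\otimes\mathfrak p$. From $[\mathfrak p,\mathfrak p]=\mathfrak{so}(3)$ and $[\mathfrak{so}(3),\mathfrak p]=\mathfrak p$ we then obtain $\Rm^{2l+1}\otimes\mathfrak p$ for all $l\geq0$. The odd powers of $\Rm$ span the diagonal matrices, and $\mathfrak p\M=\mathbb{R}^3$ for $\M\neq0$. The hypothesis follows.

Let $x\in\Omega$ have no vanishing $\M_j$, and let $\epsilon>0$. Apply the theorem to the time-reversed system with the constant controls $(0,0)$, $(1,0)$ and $(0,1)$. We obtain piecewise constant pulses of energy less than $\epsilon$, with step durations $\tau$ and propagators $\Psi_\tau$, such that
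\begin{equation}
\label{chart}
\tau\mapsto\Psi_\tau^{-1}x
\end{equation}
is a diffeomorphism onto a nonempty open set $U$ arbitrarily close to $x$. We may assume that $V<V(x)+\epsilon$ on $U$. Since $\bar\En=V$, some pulse of energy less than $V(x)+\epsilon$ ends in $U$. Followed by the appropriate piecewise constant pulse, it reaches $x$ with energy less than $V(x)+2\epsilon$. By (\ref{scale}), such targets are dense in $\{P\succeq0\}$. We have proved the main result.

\medskip
\noindent\textbf{Theorem 1.} \emph{Consider (\ref{bloch}) with distinct positive rates $R_1,\dots,R_n$, and let $P$, $v$, $V$ be given by (\ref{pick}) and (\ref{V}).}

\emph{(i) $\bar\En(x)=V(x)$ for every $x\in\mathbb{R}^{3n}$.}

\emph{(ii) A state $x\neq\xeq$ is reached by a pulse if and only if $P\succ0$ and no $\M_j$ vanishes. In that case}
\begin{equation}
\label{main}
\En(x)=\tfrac12\,v^TP^{-1}v,
\end{equation}
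\emph{and no pulse of finite duration attains this infimum. The closure of the reachable set is $\{P\succeq0\}$.}

\emph{(iii) If $P\succ0$, a half-line pulse of energy $V(x)$ ending at $x$ exists if and only if $Y_0$ in (\ref{data}) is regular. This holds on a dense subset of $\Omega$. The pulse is then unique and is given by (\ref{pulse}) with $Y=Y_0$.}
\medskip

A purely longitudinal target in $\Omega$ has $Y_0=0$, which is not regular. In this case any regular $Y$ in (\ref{pulse}) gives a field on the whole time axis, of energy $V(x)$, whose trajectory runs from $\xeq$ to $x[0]=x$. These fields are of the soliton type of Ref.~\cite{Rourke}, and we do not claim their shapes as new.

To evaluate (\ref{main}) in examples, put
\[
B(s)=\prod_{j=1}^n\frac{s-R_j}{s+R_j},\qquad g(s)=\Big(\frac1{s+R_j}\Big)_{j=1}^n .
\]
For $s,s'>0$ we have the standard identities
\begin{eqnarray}
\label{id1}1-B(s) & = & g(s)^TC^{-1}\one,\\
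\label{id2}\frac{1-B(s)B(s')}{s+s'} & = & g(s)^TC^{-1}g(s').
\end{eqnarray}
Indeed, by partial fractions and $B(-s)B(s)=1$, each left side is a linear combination of the entries of $g(s)$, and setting $s=R_i$ determines the coefficients. Letting $s\rightarrow\infty$ in (\ref{id1}) gives $\one^TC^{-1}\one=2\sum_jR_j$.

Suppose that all species have the same target $\q$, with $|\q|<1$. Then $P=(1-|\q|^2)C$ and $v=(1-\q\cdot\ez)\one$, so
\begin{equation}
\label{common}
V=h(\q)\sum_{j=1}^nR_j,\qquad h(\q)=\frac{(1-\q\cdot\ez)^2}{1-|\q|^2}.
\end{equation}
In particular, simultaneous $\pi/2$ and $\pi$ pulses with final length $0<r<1$ cost
\begin{equation}
\label{flips}
E_{\pi/2}=\frac{1}{1-r^2}\sum_{j=1}^nR_j,\quad E_\pi=\frac{1+r}{1-r}\sum_{j=1}^nR_j .
\end{equation}
If the transverse part $m$ of $\q$ is nonzero, then $Y_0=km^T/(1-\q\cdot\ez)$ is regular. The optimal half-line pulse is then unique and stays parallel to $m$. For $n=1$, (\ref{flips}) is the result of Ref.~\cite{Stefanatos09}, and (\ref{pulse}) becomes $|u|=\lambda\,\mathrm{sech}\,\lambda(t-t_0)$ with $\lambda=k-R$. This is the shape known from radiation damping \cite{Bloom}, which is also a feedback of the form (\ref{feedback}).

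As a second example, saturate the $n$ species and send one more species, with a different rate $R_0$, to $\M=(m,z)$. Put $\beta=B(R_0)$. By (\ref{id2}), the Schur complement of $C$ in the enlarged Pick matrix is $(\beta^2-|\M|^2)/2R_0$. So no amount of energy can leave more than $|\beta|$ on the extra species in the limit of complete saturation. For $|\M|<|\beta|$, (\ref{id1}) gives
\begin{equation}
\label{contrast}
\bar\En=\sum_{j=1}^nR_j+R_0\frac{(\beta-z)^2}{\beta^2-|\M|^2}.
\end{equation}
On the sphere $|\M|=|\beta|$, the energy $\bar\En$ is finite only at $\M=\beta\ez$, where it equals $\sum_{j=1}^nR_j$.

We turn to an interval of rates $[a,b]$, with $0<a<b$. Given a target profile $\M:[a,b]\rightarrow\mathbb{R}^3$, let $\En_\delta$ be the infimum of the energy over pulses whose final magnetization is within $\delta$ of $\M(R)$ for every $R\in[a,b]$. For a finite set $F\subset[a,b]$, let $V_F$ be the value (\ref{V}) for the restriction of the profile to $F$. We claim that
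\begin{equation}
\label{continuum}
\lim_{\delta\rightarrow0^+}\En_\delta=\sup_FV_F .
\end{equation}
Theorem 1 gives the inequality $\geq$. For the converse we may assume that the supremum is finite. Then every $2\times2$ Pick matrix of the target is positive semidefinite, as is every such matrix of the profile produced by a pulse. For values $\M,\M'$ at rates $R,R'$, this means that $|\M|,|\M'|\leq1$ and
\[
(1-\M\cdot\M')^2\leq\frac{(R+R')^2}{4RR'}(1-|\M|^2)(1-|\M'|^2).
\]
Subtract $(1-|\M|^2)(1-|\M'|^2)$ from both sides. The left side becomes $|\M-\M'|^2-|\M\times\M'|^2$, which is at least $(1-|\M|^2)|\M-\M'|^2$. Hence
\begin{equation}
\label{lip}
|\M-\M'|\leq\frac{|R-R'|}{2\sqrt{RR'}} .
\end{equation}
(If $|\M|=1$, the determinant inequality forces $\M'=\M$.) Take $F$ within distance $a\delta/2$ of every point of $[a,b]$. By Theorem 1, pulses of energy arbitrarily close to $V_F$, or lower, have error at most $\delta/2$ on $F$. By (\ref{lip}) their error on $[a,b]$ is at most $\delta$, which proves (\ref{continuum}).

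For a constant profile $\M(R)=\q$ with $|\q|<1$, (\ref{common}) shows that $\En_\delta$ diverges as $\delta\rightarrow0$. We now find how fast. Let $0<\delta<1-|\q|$. Let $K$ and $K'$ be the complete elliptic integrals of the first kind with moduli $a/b$ and $\sqrt{1-a^2/b^2}$, respectively. We use the map
\[
\varphi(\w)=\frac{\q-\Pi\w-\sqrt{1-|\q|^2}\,(\w-\Pi\w)}{1-\q\cdot\w},
\]
where $\Pi$ projects orthogonally onto the span of $\q$. By Theorem 2.2.2 of Ref.~\cite{Rudin}, $\varphi$ is a holomorphic involution of the closed unit ball of $\mathbb{C}^3$ that exchanges $0$ and $\q$. For real $\w,\w'$ in this ball it satisfies
\begin{equation}
\label{mobius}
1-\varphi(\w)\cdot\varphi(\w')=d(\w)d(\w')(1-\w\cdot\w'),
\end{equation}
where $d(\w)=\sqrt{1-|\q|^2}/(1-\q\cdot\w)$. The formula for $\varphi$ also gives
\begin{equation}
\label{distort}
|\varphi(\w)|\leq\frac{|\w-\q|}{1-|\q|},\qquad|\varphi(\w)-\q|\leq\frac{|\w|}{1-|\q|}.
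\end{equation}
Let $\bm\xi=\varphi(\ez)$, a real unit vector. Taking $\w=0$ and $\w'=\bm\xi$ in (\ref{mobius}) shows that $d(\bm\xi)^2=h(\q)$.

For the lower bound, take a pulse of energy $E$ that meets the tolerance $\delta$. It is nonzero because $\delta<|\ez-\q|$. Let $\M_u(s)$ be the final value of the solution of (\ref{bloch}) for a complex rate $s$. This is an entire function of $s$. Its Hermitian norm is at most $1$ for $\mathrm{Re}\,s\geq0$, since $\frac{d}{dt}|\M|^2=-2\,\mathrm{Re}\,s\,|m|^2$. Hence $f(s)=\bm\xi\cdot\varphi(\M_u(s))$ is holomorphic in the right half-plane, with $|f|\leq1$ there. By (\ref{distort}), $|f|\leq\delta/(1-|\q|)$ on $[a,b]$. The function
\[
H(s)=\frac bK\,\mathrm{Re}\int_s^\infty\frac{d\sigma}{\sqrt{(\sigma^2-a^2)(\sigma^2-b^2)}},
\]
with the root asymptotic to $\sigma^2$, is bounded and harmonic in the half-plane slit along $[a,b]$. It equals $1$ on the slit and $0$ on the imaginary axis. The maximum principle for the subharmonic function $\ln|f|$ (the two-constants theorem) gives
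\begin{equation}
\label{twoconst}
\ln|f(s)|\leq-H(s)\ln\frac{1-|\q|}{\delta}.
\end{equation}
For real $s>0$, Theorem 1 with $n=1$ gives $|\M_u(s)|<1$ and $s\,h(\M_u(s))\leq E$. By (\ref{mobius}),
\[
\frac{1-f}{1+f}\leq\frac{(1-f)^2}{1-|\varphi(\M_u)|^2}=\frac{h(\M_u)}{h(\q)}\leq\frac{E}{h(\q)s}.
\]
Thus $\ln f(s)\geq-2E/(h(\q)s)+O(s^{-3})$ as $s\rightarrow+\infty$, while $sH(s)\rightarrow b/K$. Comparison with (\ref{twoconst}) yields
\begin{equation}
\label{robustlower}
\En_\delta\geq h(\q)\,\frac{b}{2K}\ln\frac{1-|\q|}{\delta}.
\end{equation}

For the upper bound we form $B$ from Zolotarev's nodes
\[
R_j=b\,\mathrm{dn}\frac{(2j-1)K'}{2n},\qquad j=1,\dots,n,
\]
where $\mathrm{dn}$ has modulus $\sqrt{1-a^2/b^2}$. These nodes minimize $\max_{[a,b]}|B|$ \cite{Wachspress}, and the minimum is at most $2e^{-\pi nK/K'}$ (Corollary 3.2 of Ref.~\cite{Beckermann}). Since $\mathrm{dn}$ decreases from $1$ on $[0,K']$ and has integral $\pi/2$ there,
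\begin{equation}
\label{nodesum}
\sum_{j=1}^nR_j\leq b+\frac{\pi bn}{2K'} .
\end{equation}
Let $n$ be the least integer with $2e^{-\pi nK/K'}<(1-|\q|)\delta$. By (\ref{distort}), the profile $\varphi(B(R)\bm\xi)$ is at uniform distance less than $\delta$ from $\q$. To estimate its cost, take a finite set $F=\{s_i\}$ and a real vector $c$, and put $y=\sum_ic_i\,d(B(s_i)\bm\xi)\,g(s_i)$. Equations (\ref{id1}), (\ref{id2}) and (\ref{mobius}) give
\begin{eqnarray}
c^Tv-\tfrac12c^TPc & = & \sqrt{h(\q)}\,y^TC^{-1}\one-\tfrac12y^TC^{-1}y\nonumber\\
& \leq & \tfrac12h(\q)\,\one^TC^{-1}\one=h(\q)\sum_jR_j .\nonumber
\end{eqnarray}
Applying (\ref{continuum}) to this profile, we get $\En_\delta\leq h(\q)\sum_jR_j$ for the constant target. With (\ref{nodesum}), the choice of $n$ and $K'\geq\pi/2$, this becomes
\begin{equation}
\label{robustupper}
\En_\delta\leq h(\q)\left[\frac{b}{2K}\ln\frac{2}{(1-|\q|)\delta}+2b\right].
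\end{equation}

\medskip
\noindent\textbf{Theorem 2.} \emph{Consider (\ref{bloch}) for all rates in $[a,b]$, with $0<a<b$. Equation (\ref{continuum}) holds for every target profile. For a constant target $\q$ with $|\q|<1$, the bounds (\ref{robustlower}) and (\ref{robustupper}) hold for $0<\delta<1-|\q|$. In particular, for fixed $a,b,\q$ and $\delta\rightarrow0$,}
\begin{equation}
\En_\delta=\frac{(1-\q\cdot\ez)^2}{1-|\q|^2}\,\frac{b}{2K(a/b)}\,\ln\frac1\delta+O(1).
\end{equation}
\medskip

Lastly, we restore longitudinal relaxation with a common rate $0<\gamma<\min_jR_j$, so that
\begin{equation}
\label{T1}
\dot m_j=-R_jm_j+z_ju,\quad\dot z_j=-u\cdot m_j+\gamma(1-z_j).
\end{equation}
Since the duration is free, it is not obvious that a small $\gamma$ has a small effect. Let $\En^\gamma(x)$ be the infimum of the energy over pulses that reach $x$ under (\ref{T1}). Let $V^\gamma$ be the function (\ref{V}) formed with the rates $R_j-\gamma$. The right side of (\ref{T1}) is that of (\ref{bloch}) with these shifted rates, plus $-\gamma(\M_j-\ez)$. Variation of constants gives
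\[
x(T)=e^{-\gamma T}x_0+\gamma\int_0^Te^{-\gamma(T-t)}x_t\,dt,
\]
where $x_t$ is the state produced from $\xeq$ by the part of $u$ on $[t,T]$, under (\ref{bloch}) with the shifted rates. The weights are positive and have total mass one. By (\ref{lower}), every $x_t$ lies in the closed convex set $\{V^\gamma\leq E\}$, so $x(T)$ does too. Thus $\En^\gamma\geq V^\gamma$. For $x\in\Omega$ we also have $V^\gamma(x)\rightarrow V(x)$ as $\gamma\rightarrow0$.

In the other direction, let $x\in\Omega$ have no vanishing $\M_j$. Take the two-part pulse of energy less than $V(x)+2\epsilon$ constructed after (\ref{chart}). Its first part ends at a point $x'=\Psi_{\tau'}^{-1}x$ of $U$. Differentiating $\Psi_\tau\Psi_\tau^{-1}x=x$ shows that $\tau\mapsto\Psi_\tau x'$ has an invertible derivative at $\tau'$. Under (\ref{T1}), the endpoint of the two-part pulse is a smooth function of $(\tau,\gamma)$. By the implicit function theorem, for small $\gamma$ it equals $x$ for some durations $\tau(\gamma)$ tending to $\tau'$. Hence $\limsup_{\gamma\rightarrow0}\En^\gamma(x)\leq V(x)+2\epsilon$ for every $\epsilon>0$.

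\medskip
\noindent\textbf{Theorem 3.} \emph{Consider (\ref{T1}) with distinct rates $R_j$ and a common longitudinal rate $0<\gamma<\min_jR_j$. Then $\En^\gamma(x)\geq V^\gamma(x)$ for every $x$. If $P\succ0$ and no $\M_j$ vanishes, then}
\begin{equation}
\lim_{\gamma\rightarrow0^+}\En^\gamma(x)=\tfrac12\,v^TP^{-1}v .
\end{equation}
\medskip

For example, add a species with the same $\gamma$ and a different rate $R_0>\gamma$. The Schur complement computed before (\ref{contrast}), now with shifted rates, shows that any pulse saturating the other $n$ species leaves on it a magnetization of length at most $\prod_{j=1}^n|R_0-R_j|/(R_0+R_j-2\gamma)$.

In summary, for uncoupled resonant spins that differ only in their transverse relaxation rates, with longitudinal relaxation neglected, the matrix (\ref{pick}) decides which states are reachable, and (\ref{main}) gives their cost. The formula also yields the sharp logarithmic cost of robustness to the rate, and a lower bound in the presence of a common longitudinal rate. We have not determined the exact cost for a fixed $\gamma>0$, a prescribed duration or a bounded amplitude. Unequal resonance offsets or field strengths destroy (\ref{gram}) and will need a different argument.

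\end{document}
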